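\documentclass[10pt,reqno]{amsart}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\mc}[1]{\mathcal{#1}}
\newcommand{\veps}{\varepsilon}
\DeclareMathOperator{\supp}{supp}
\DeclareMathOperator{\sign}{sign}
\DeclareMathOperator{\Var}{Var}

\title[A Sharp Uniqueness Threshold]{A Sharp Uniqueness Threshold For Sparse Box Constrained Recovery From Few Perturbed Projections}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
Kuske and Petra concluded from numerical uniqueness tests that tomographic and Gaussian measurements have about the same phase transition. We determine the transition for one of their tomographic ensembles, the perturbed binary matrices on a disc. The images are nonnegative, have $n$ pixels, and have a random support of expected size $s$, where $C\sqrt n\le s\le n^{1/2+o(1)}$ for a large absolute constant $C$. We obtain an explicit sharp threshold for $\ell_1$- and total variation minimization under nonnegativity or box constraints. If $s/\sqrt n\to\infty$, it lies at $(12/\pi^2)\,s\log(n/s)$ rays, whereas Gaussian matrices need at least $(2-o(1))\,s\log(n/s)$ rows. The threshold is decided by the rays that are almost tangent to the boundary of the disc.
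\end{abstract}

\maketitle
\tableofcontents

\section{Introduction}

A basic question of discrete tomography is how many projections determine a sparse image with bounded values. Following \cite{KP}, we consider the program
\begin{equation}\label{eq:prog}
\min_x f(x)\qquad\text{subject to}\quad Ax=A\bar x
\end{equation}
for the four constrained objectives of that paper, whose numbering we keep:
\begin{equation}\label{eq:f}
\begin{aligned}
f_2(x)&=\|x\|_1+\delta_{\R^n_+}(x), & f_3(x)&=\|x\|_1+\delta_{[0,1]^n}(x),\\
f_5(x)&=\|\nabla x\|_1+\delta_{\R^n_+}(x),\qquad & f_6(x)&=\|\nabla x\|_1+\delta_{[0,1]^n}(x).
\end{aligned}
\end{equation}
For Gaussian $A$, uniqueness sets in when the number $m$ of rows passes the statistical dimension of the descent cone \cite{ALMT}. Kuske and Petra tested uniqueness for three tomographic ensembles on a circular mask. They concluded that the same quantity approximately locates the transition for every measuring device. We compute the transition for their \emph{perturbed binary} ensemble and random sparse images, and find a different answer.

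The pixels are the $n\sim\pi N^2$ points of $P=\{v\in\Z^2:|v|\le N\}$. There are $L$ equidistant directions $\theta_j=(\cos(\pi j/L),\sin(\pi j/L))$, with arbitrary detector offsets $b_j\in\R$. A \emph{ray} is a nonempty intersection of $P$ with a \emph{strip} $\{k\le\langle v,\theta_j\rangle+b_j<k+1\}$, $k\in\Z$. Thus each pixel lies on $L$ rays, and there are $m\sim2NL$ rays. Fix $\veps\in(0,1/10]$ and put
\[
A_{rv}=a_{rv}\mathbf 1\{v\in r\},\qquad a_{rv}\ \text{independent and uniform on }[1-\veps,1+\veps].
\]
The support $S$ is independent of $A$ and contains each pixel independently with probability $\rho=K/N$. Its elements are called \emph{spikes}, and $s=\rho n\sim\pi KN$. Define
\begin{equation}\label{eq:Phi}
\psi(\lambda)=-\log(1-e^{-\lambda}),\qquad
\Phi(K)=\frac2\pi\int_0^{\pi/2}\psi(2K\sin\varphi)\,d\varphi .
\end{equation}

\begin{theorem}\label{thm:main}
There is an absolute constant $K_0$ with the following property. Let $N\to\infty$ with $1\le K\le N^{o(1)}$ and $L\,\Phi(K)/\log N\to\alpha\in(0,\infty)$.
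\begin{itemize}
\item[(i)] If $\alpha>1$, then with probability tending to one, every $\bar x\ge0$ with $\supp\bar x\subset S$ is the only nonnegative solution of $Ax=A\bar x$.
\item[(ii)] If $\alpha<1$ and $K\ge K_0$, then with probability tending to one there is $h\in[-1,1]^n$ with
\[
Ah=0,\qquad h_S\le0,\qquad h_{S^c}\ge0,\qquad \sum_vh_v\le-\sqrt N .
\]
\end{itemize}
\end{theorem}

For $K\ge K_0$ it follows that all four programs have a sharp transition at $L=\log N/\Phi(K)$ projections (Cor.~\ref{cor:cases}). Since
\begin{equation}\label{eq:limit}
\pi K\Phi(K)=\int_0^{2K}\frac{\psi(w)\,dw}{\sqrt{1-(w/2K)^2}}\longrightarrow\int_0^\infty\psi(w)\,dw=\frac{\pi^2}6\qquad(K\to\infty),
\end{equation}
the critical number of rays for $K\to\infty$ is
\[
m\sim\frac{12}{\pi^2}\,s\log(n/s).
\]
This is asymptotically at most $6/\pi^2\approx0.61$ times the statistical dimension (Cor.~\ref{cor:gauss}).

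\subsection{Contribution, Related Work, Organization}
\begin{description}
\item[{\it Uniqueness}] A pixel vanishes if one of its rays contains no spike. A pixel on the boundary of the disc escapes this test with probability about $e^{-L\Phi(K)}$. For $\alpha>1$ such pixels are rarer than spikes. The outermost spikes can then be identified and removed, and the argument moves inward (Sect.~\ref{sec:unique}).

Eliminating pixels by empty rays and perturbing the entries are the tools of Petra and Schn\"orr \cite{PS}, the closest earlier work, which treats a fixed small number of projections. Perturbed adjacency matrices also appear in \cite{KDXH}, and the elimination is the COMP rule of group testing \cite{AJS}. The moving front resembles decoding with spatial coupling \cite{KMSSZ}, although here it comes from the geometry of the scanner. The integral in \eqref{eq:limit} is familiar from bootstrap percolation \cite{Hol}.

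\item[{\it Non-uniqueness}] Linear programming can also use the nonempty rays, which for large $K$ are almost all rays. We show in Sect.~\ref{sec:non} that this does not lower the threshold. We construct a second solution as a product of one factor per ray, arranged so that the fluctuation of each ray sum is absorbed away from the ends of the ray. The final correction uses the golfing idea of \cite{Gross}.

\item[{\it Comparison with Gaussian measurements}] Phase transitions for CT were observed in \cite{JKL,JS,KP}, and proving their existence is described as open in \cite{JS}. The Gaussian threshold is known to persist for independent standardized entries \cite{OT} and, for basis pursuit at proportional sparsity, for a class of deterministic matrices \cite{CZJDL}. These results do not cover the present ensemble, and Sect.~\ref{sec:cases} shows that the Gaussian threshold is not the right one for it.
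\end{description}

\subsection{Notation}
Images are extended by zero outside $P$, and $\|\nabla x\|_1$ is the anisotropic total variation. We write $\delta_C$ for the indicator function of a convex set and $\delta(\mc D_f(\bar x))$ for the statistical dimension of the descent cone. An event holds \emph{whp} if its probability tends to one. We write $U\prec V$ if $U\le N^{o(1)}V$, uniformly in the pixels and rays involved. Constants $c,C>0$ may depend on $\veps$, $\alpha$ and previously fixed constants. Put $\sigma^2=\Var a_{rv}\le1/300$. By \eqref{eq:limit}, the hypotheses of Thm.~\ref{thm:main} give $L\asymp K\log N\prec1$.

\section{Tomographic Measurements}

The incidence pattern of $A$ is the binary model of \cite{RLH}. We need two elementary properties.

\begin{lemma}\label{lem:geom}
\begin{itemize}
\item[(a)] Distinct pixels $v,w$ lie on at most $1+L/|v-w|$ common rays, and on at most one if $|v-w|\ge L$. Two rays with different directions share $\prec1$ pixels.
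\item[(b)] A piece of length $\ell$ of a strip contains between $\ell/2-O(1)$ and $2\ell+O(1)$ lattice points. For all but $O(\sqrt{\log N})$ directions, this number is $(1+o(1))\ell+O(\sqrt N)$. We call these directions \emph{regular}.
\end{itemize}
\end{lemma}

\begin{proof}
The condition $|\langle v-w,\theta\rangle|<1$ confines $\theta$, modulo $\pi$, to an open arc of length at most $\pi/|v-w|$. This gives (a).

For (b), assume by symmetry that $\theta=(\cos\vartheta,\sin\vartheta)$ with $|\vartheta|\le\pi/4$. The piece crosses $\ell\cos\vartheta+O(1)$ lattice rows. The strip meets each row in an interval of length $1/\cos\vartheta\in[1,\sqrt2]$, which moves by $\tan\vartheta$ from row to row. This gives the first claim. By Dirichlet's theorem there is a reduced fraction $p/q$ with $q\le\sqrt N$ and $|\tan\vartheta-p/q|\le1/(q\sqrt N)$. Any $q$ consecutive rows contain $q/\cos\vartheta+O(1)$ points of the strip, so the count is $\ell+O(\ell/q+q)$. There are $O(\sqrt{\log N})$ relevant fractions with $q\le(\log N)^{1/4}$. Each accounts for $O(1)$ directions, because $L\prec1$.
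\end{proof}

\section{Probabilistic Uniqueness and Local Dual Certificates}\label{sec:unique}

In this section $\alpha>1$. A \emph{ghost} is a vector $h$ with $Ah=0$ and $h_{S^c}\ge0$. We show that whp the only ghost is $0$. Since the weights are positive,
\begin{equation}\label{eq:zero}
\text{a ghost vanishes on every ray on which it has no negative entry.}
\end{equation}

\subsection{Rays Close to a Tangent}
Fix a pixel $z$ and put $P_z=\{v\in P:|v|\le|z|\}$. A ray is \emph{$z$-empty} if it misses $S\cap P_z$. Let $\varphi_j\in(-\pi/2,\pi/2]$ be the angle from $z$ to $\pm\theta_j$; for $z=0$ use any reference direction.

The \emph{test directions} are the regular directions with $K|\sin\varphi_j|\le\Lambda$. There are $O(\log N)$ of them. Put
\[
p_j=1-\exp(-2K|\sin\varphi_j|-\eta).
\]
As $\psi$ is decreasing and integrable, we can fix $\Lambda$ large and $\eta,\gamma>0$ small such that, for large $N$ and all $z$,
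\begin{equation}\label{eq:product}
\prod_{j\ \text{test}}p_j\le N^{-1-3\gamma}.
\end{equation}
Next fix $k_0=\lceil3/\gamma\rceil$, then a large constant $d$, and then a small constant $\delta>0$.

The directions with $|\varphi_j|\le\delta/K$ are called \emph{short}, and so are the rays through $z$ in these directions. Their number is $T\asymp\log N$. A short ray is \emph{clean} if no point of $(S\cap P_z)\setminus\{z\}$ is within distance $d$ of its strip.

\begin{lemma}\label{lem:short}
\begin{itemize}
\item[(a)] A strip with a short direction, at distance $\prec1$ from $z$, contains at most $C\delta/\rho$ points of $P_z$, with $C$ absolute.
\item[(b)] Let $v$ lie on a short ray, with $|v-z|\le10\delta N/K$. The ray through $v$ in test direction $j$ meets $S\cap P_z$ with probability at most $p_j$.
\item[(c)] Let $v$ lie on a short ray, with $|v-z|>10\delta N/K$. At least $c\log N$ rays through $v$ miss $P_z$.
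\end{itemize}
\end{lemma}

\begin{proof}
The strip through $v$ in direction $j$ meets the disc of radius $|z|$ in a piece whose squared half-length is at most
\[
N^2\sin^2\varphi_j+2N|\langle v-z,\theta_j\rangle|+O(N).
\]
This proves (a). In (b) we have
\[
|\langle v-z,\theta_j\rangle|\le1+|v-z|(|\sin\varphi_j|+\delta/K),
\]
so the half-length is at most $N(|\sin\varphi_j|+10\delta/K)$. By Lem.~\ref{lem:geom}(b), the expected number of points of $S\cap P_z$ on the ray is at most $2K|\sin\varphi_j|+20\delta+o(1)$. It suffices to take $21\delta\le\eta$.

For (c), orient $\theta_j$ towards $z$. Take $2\delta/K\le|\varphi_j|\le3\delta/K$, with the sign of $\varphi_j$ for which $\langle v-z,\theta_j\rangle>0$. Then
\[
\langle v,\theta_j\rangle\ge|z|-\tfrac92\delta^2N/K^2+9\delta^2N/K^2-1>|z|+1.\qedhere
\]
\end{proof}

\subsection{Certifying Individual Spikes}
Pixels close to a spike can share all of its short rays. We separate them from the spike by means of the weights. For a short ray $r$ of $z$ put
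\[
y_r=\veps/4-\sign(a_{rz}-1).
\]
Let $\mc C$ be the set of clean rays of $z$, and put $\beta=\veps/64$. A pixel $v$ is \emph{near} $z$ if $0<|v-z|\le L^3$.

\begin{definition}\label{def:good}
A spike $z$ is \emph{good} if
\begin{itemize}
\item[(a)] no other spike is within distance $2L^3$ of $z$;
\item[(b)] $\sum_{r\in\mc C}y_rA_{rz}\le-\beta T$;
\item[(c)] every near pixel $v$ lies on at least $\beta T$ rays that are $z$-empty, or satisfies $\sum_{r\in\mc C}y_rA_{rv}\ge\beta T$.
\end{itemize}
The other spikes are \emph{bad} and form the set $B$.
\end{definition}

\begin{lemma}\label{lem:bad}
There is a constant $C_1$ such that whp, for every pixel $v$, at most $C_1$ bad spikes are within distance $L$ of the union of the rays through $v$.
\end{lemma}

\begin{proof}
\emph{One spike.} Condition on $z\in S$. Condition (a) fails with probability $\prec1/N$; suppose that it holds. Outside the ball in (a), the $d$-neighbourhoods of the short strips through $z$ are disjoint. So are the rays through any one near pixel. By Lem.~\ref{lem:short}(a) and the choice of $\delta$, each of these neighbourhoods, and each of these rays with a short direction, meets $(S\cap P_z)\setminus\{z\}$ with probability at most $1/10$.

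By Hoeffding's inequality, each of the following statements therefore fails with probability at most $e^{-cT}$. First, $|\mc C|\ge3T/4$. Second, a given near pixel that lies on at most $T/2$ short rays lies on at least $T/4$ rays that are $z$-empty. When the first statement holds, every other near pixel lies on at least $T/4$ clean rays.

Given $S$, the summands in (b) and (c) are independent and bounded, and
\[
\EE[y_ra_{rz}]=-\veps/4,\qquad\EE[y_ra_{rv}]=\veps/4\quad(v\ne z).
\]
Apply Hoeffding's inequality again and take a union bound over the $\prec1$ near pixels. Except with probability $N^{-c}$, the conditions hold even with $2\beta$ in place of $\beta$. The same argument, with the same $c\in(0,1)$, applies if boundedly many directions and a prescribed set of pixels outside the ball are ignored.

\emph{Several spikes.} Let $z_1,\dots,z_k$ have mutual distances at least $L^5$, and condition on their being spikes. For each $i$, ignore the directions in which the line through $z_i$ passes within $5L^3$ of another $z_l$. There are fewer than $k$ of these. Let $U_i$ be the $2L^3$-neighbourhood of the remaining short lines through $z_i$. Let $\mc J$ be the set of pixels that lie in two of the $U_i$. Then $|\mc J|\prec1$, and $\mc J$ misses all the balls in (a). Ignore $\mc J$ as well.

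The resulting conditions with $2\beta$ depend on disjoint sets of pixels and weights, so they are independent. Except with probability $N^{-k}$, the set $\mc J$ contains at most $k$ spikes. Each of them affects at most one short ray of $z_i$ and at most one ray through each near pixel. Restoring what was ignored thus changes each count and each sum in Def.~\ref{def:good} by $O(k)=o(T)$. Hence
\[
\PP(z_1,\dots,z_k\in B)\le2\rho^kN^{-ck}.
\]
The region in the statement has $\prec N$ pixels. Take $k=\lceil3/c\rceil$. Then whp no such region contains $k$ bad spikes at mutual distances at least $L^5$. Moreover, whp no ball of radius $L^5$ contains three spikes, because $n\rho^3\prec1/N$. Thus $C_1=2k$ works.
\end{proof}

Call a pixel $v$ on a short ray of $z$ \emph{suspect} if $|v-z|>L^3$ and at most $C_1$ rays through $v$ are $z$-empty.

\begin{lemma}\label{lem:suspect}
Whp, for every pixel $z$, fewer than $k_0$ clean rays of $z$ contain a suspect pixel.
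\end{lemma}

\begin{proof}
Fix $z$ and pixels $v_1,\dots,v_{k_0}$ on distinct short rays, each at distance more than $L^3$ from $z$. We bound the probability that these rays are clean and all $v_i$ are suspect. By Lem.~\ref{lem:short}(c) we may assume $|v_i-z|\le10\delta N/K$.

The $v_i$ are at least $L$ apart, so any two share at most one ray. Discard the shared rays from the test rays through the $v_i$. Let $\mc J$ be the set of pixels on two of the remaining rays. Then $|\mc J|\prec1$, and $|S\cap\mc J|>k_0+2$ has probability $\prec N^{-k_0-3}$. Condition on a value of $S\cap\mc J$ that has at most $k_0+2$ elements and is compatible with cleanness.

Let $w\ne z$ be a spike in $\mc J\cap P_z$ that lies on a test ray through $v_i$. It is at distance more than $d$ from the short strip containing $v_i$. The two directions differ by at most $(2\Lambda+1)/K$, so
\[
|w-v_i|\ge(d-1)K/(2\Lambda+1).
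\]
By Lem.~\ref{lem:geom}(a), $w$ lies on at most $1+Cd^{-1}\log N$ rays through $v_i$, where $C$ does not depend on $d$ or $\delta$. The pixel $z$ lies on only one. Discard all test rays that meet $S\cap\mc J\cap P_z$.

The remaining rays meet $S\cap P_z$ independently, with probabilities at most $p_j$. Since $p_j\ge1-e^{-\eta}$, omitting the discarded factors increases \eqref{eq:product} by at most $N^\gamma$ if $d$ is large. Allowing $C_1$ empty rays costs a further factor $\prec1$. The conditional probability is therefore at most $N^{-(1+\gamma)k_0}$. There are $\prec N^{k_0+2}$ choices of $z$ and the $v_i$, and $\gamma k_0\ge3$.
\end{proof}

\subsection{Proof of Theorem \ref{thm:main}(i)}
Assume the conclusions of Lem.~\ref{lem:bad} and Lem.~\ref{lem:suspect}. Let $h$ be a ghost, and put $H_-=\{v:h_v<0\}\subset S$.

Suppose that $H_-$ contains a good spike, and let $z$ be one with $|z|$ maximal. Then $H_-\subset(S\cap P_z)\cup B$. If a pixel $v$ is at distance at least $L$ from $B$, then at most $C_1$ of its rays meet $B$. By \eqref{eq:zero}, such a pixel has $h_v=0$ as soon as more than $C_1$ of its rays are $z$-empty.

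Remove from $\mc C$ the rays that contain a suspect pixel and those that pass within $L$ of $B$. Call the rest $\mc C'$. By Def.~\ref{def:good}(a), a bad spike is within $L$ of at most one short ray, so $|\mc C\setminus\mc C'|\le k_0+C_1$.

On the rays of $\mc C'$, the ghost vanishes at all pixels farther than $L^3$ from $z$. Near pixels are not spikes, so they have $h_v\ge0$. Those with $h_v>0$ must satisfy the second alternative of Def.~\ref{def:good}(c). Therefore
\[
0=\sum_{r\in\mc C'}y_r(Ah)_r\ge(\beta T-O(1))\Big(|h_z|+\sum_{v\ \text{near}}h_v\Big)>0,
\]
a contradiction. Hence $H_-\subset B$.

Let $H=\supp h$. By \eqref{eq:zero}, each of the $L$ rays through a pixel $v\in H$ meets $B$. At most $C_1$ bad spikes lie on these rays, so one of them shares at least $L/C_1$ rays with $v$. By Lem.~\ref{lem:geom}(a) it is within distance $2C_1$ of $v$. Applying Lem.~\ref{lem:bad} once more, we see that the rays through any one pixel contain only $O(1)$ points of $H$ in total.

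If $H\ne\emptyset$, then at least $cL$ rays through a point of $H$ have the same intersection $F$ with $H$, where $1\le|F|=O(1)$. Any $|F|$ of them give a square matrix with independent continuous entries that annihilates $h_F$. Almost surely all such submatrices are invertible. Thus $H=\emptyset$.\qed

\section{Probabilistic Non-Uniqueness}\label{sec:non}

Now $\alpha<1$ and $K\ge K_0$. The constants of Sect.~\ref{sec:unique} are no longer used. Fix $\kappa,\gamma\in(0,1/2)$ with
\begin{equation}\label{eq:kappa}
(1+\kappa)\alpha<1-2\gamma .
\end{equation}

We first remove the very short rays. Put $N'=N\cos(\pi/(2L))$. Let $\Omega$ be the set of lattice points whose $j$-th strip is contained in $\{|\langle\cdot,\theta_j\rangle|\le N'\}$ for every $j$. Then $\Omega\subset P$, and $\Omega$ contains all lattice points with $|v|\le N'-1$. A strip that meets $\Omega$ has all lattice points of its central piece of length $2N/L$ in $\Omega$, because
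\[
N'\cos\vartheta+(N/L)\sin\vartheta\le N'-1\qquad(\pi/L\le\vartheta\le\pi/2).
\]
In this section a ray means a nonempty intersection of a strip with $\Omega$. Put
\[
Y_r=\sum_{z\in r\cap S}a_{rz},\qquad\lambda_r=\EE Y_r=\rho|r|\ge c/\log N .
\]
We look for a nonnegative vector supported in $\Omega\setminus S$ whose ray sums are the $Y_r$.

\subsection{Splitting a Single Ray Sum}
Rank the pixels of $r$ by decreasing $|\langle v,\theta^\perp\rangle|$, where $\theta$ is the direction of $r$ and ties are broken arbitrarily. The first $i_0=\lfloor|r|/10\rfloor$ pixels are \emph{outer}, and the others are \emph{inner}. Define $0=g_0<g_1<\dots<g_{i_0}$ by $\EE\min(Y_r,g_i)=\rho i$, and put
\[
q_{rv}=\begin{cases}
\rho^{-1}\big(\min(Y_r,g_i)-\min(Y_r,g_{i-1})\big),&v\text{ outer of rank }i,\\
(Y_r-g_{i_0})_+/(\lambda_r-\rho i_0),&v\text{ inner}.
\end{cases}
\]
Each $q_{rv}$ is a nondecreasing function of $Y_r$ that vanishes at $0$, and
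\begin{equation}\label{eq:split}
\EE q_{rv}=1,\qquad\rho\sum_{v\in r}q_{rv}=Y_r .
\end{equation}
We measure its fluctuation by $D_{rv}=\kappa^{-1}\log\EE q_{rv}^{1+\kappa}\ge0$.

\begin{lemma}\label{lem:ray}
There is an absolute constant $\Lambda_0$ such that the following holds for large $N$.
\begin{itemize}
\item[(a)] If $v$ is outer of rank $i$, then $D_{rv}\le\psi(0.6\lambda_r)$. If $\rho i\le0.89$, then $D_{rv}\le\psi(\lambda_r)$.
\item[(b)] If $v$ is inner, then $D_{rv}\le\psi(\lambda_r)+3/8$ and $D_{rv}\le(1+\kappa)\,0.981/\lambda_r$. For $\lambda_r\ge\Lambda_0/2$, the constant $0.981$ can be replaced by $0.63$.
\end{itemize}
In all cases $q_{rv}\prec1+Y_r$.
\end{lemma}

\begin{proof}
We drop the indices and let $\nu=|r\cap S|$.

(a) We have $\rho\ge(g_i-g_{i-1})\PP(Y>g_i)$. Hence
\[
q\le1/\PP(Y>g_i),\qquad D\le-\log\PP(Y>g_i).
\]
If $\rho i\le0.89$, then
\[
\rho i\le\min(\lambda/10,\,0.89)\le0.9(1-e^{-\lambda})\le\EE\min(Y,0.9).
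\]
So $g_i\le0.9$, and $\PP(Y>g_i)=\PP(\nu\ge1)\ge1-e^{-\lambda}$. Otherwise $\lambda>8.9$, and Chernoff's bound gives
\[
\PP(Y\le\lambda/9)\le\PP(\nu\le\lambda/8)\le e^{-0.6\lambda}.
\]
Then $\EE\min(Y,\lambda/9)\ge\lambda/10$, so $g_i\le\lambda/9$, and (a) follows.

(b) Put $X=(Y-g_{i_0})_+$, $\mu=\EE X\ge0.9\lambda$ and $p=\PP(Y>0)$. Since $X$ is a $1$-Lipschitz function of $Y$,
\[
p\,\EE q^2=1+\frac{p^2\Var(X\mid Y>0)}{\mu^2}\le1+\frac{p\,\EE Y^2-\lambda^2}{0.81\lambda^2}.
\]
We have $\EE Y^2\le\lambda^2+(1+\sigma^2)\lambda$, $1-p\ge e^{-\lambda}(1-\rho\lambda)$ and $1-(1+\lambda)e^{-\lambda}\le0.3\lambda$. The last fraction is therefore at most $(0.3+\sigma^2+\rho)/0.81<3/8$. The first bound follows from $D\le\log\EE q^2$.

For the other bounds, a comparison of second derivatives with those of $(q-1)^2/2$ for $q\ge1$ and $q\log q$ for $q\le1$ gives
\[
\frac{q^{1+\kappa}-1-(1+\kappa)(q-1)}{\kappa(1+\kappa)}\le\chi_l(q-1),\qquad
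\chi_l(x)=\tfrac12x^2+\tfrac12(x_-)^l,
\]
for $l=2,3$. Hence $D\le(1+\kappa)\EE\chi_l(q-1)$.

Both $X$ and $Y-X$ are nondecreasing in $Y$. Chebyshev's association inequality shows that $\EE\chi(X-\mu)\le\EE\chi(Y-\lambda)$ for convex $\chi$. Such expectations increase further if the binomial variable $\nu$ is replaced by a Poisson variable with mean $\lambda$. Thus
\[
D\le(1+\kappa)\,\EE\chi_l\Big(\frac{Y-\lambda}{0.9\lambda}\Big)\qquad\text{with $\nu$ Poisson}.
\]
For $l=3$ the expectation is $(1+\sigma^2)/(1.62\lambda)+O(\lambda^{-3/2})$ as $\lambda\to\infty$. This gives the constant $0.63$.

For $l=2$, the Poisson Stein identity gives $\EE(\lambda-\nu)_+^2=\lambda G(\lambda)$, where $G(\lambda)=\EE\min(1,(\lambda-\nu)_+)$. On each interval $(k,k+1)$,
\[
G'(\lambda)=(k+1-\lambda)\big(\PP(\nu=k)-\PP(\nu=k-1)\big)\ge0 .
\]
Since $G$ is continuous and tends to $1/2$, we have $G\le1/2$. As $\EE(Y-\nu)^2=\sigma^2\lambda$, the expectation is at most
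\[
\frac{1+\sigma^2+(2^{-1/2}+\sigma)^2}{1.62\,\lambda}<\frac{0.981}\lambda .
\]
The bound $q\prec1+Y$ follows from the proof of (a), the definition of $q$ and $\lambda\ge c/\log N$.
\end{proof}

\subsection{All Rays Through a Pixel}
For $t\in[0,1]$ and $\varphi\in(0,\pi/2]$ put
\[
H=\sqrt{1-t^2\cos^2\varphi},\quad\lambda=2KH,\quad u=\frac{t\sin\varphi}H,\quad
\lambda_0=2K\sqrt{1-t^2}=\lambda\sqrt{1-u^2}.
\]
A pixel of radius $tN$ has relative position $u$ on the chord of length $2NH$ whose normal makes the angle $\varphi$ with it. For $t\in(0,1)$,
\begin{equation}\label{eq:change}
\frac{d\varphi}H=\frac{du}{\sqrt{(1-u^2)(t^2-u^2)}} .
\end{equation}
We collect the bounds of Lem.~\ref{lem:ray} in the function
\[
F_t(\varphi)=\begin{cases}
\psi(\lambda)+3/8,&u\le0.9,\ \lambda_0\le0.85,\\
0.981/\lambda,&u\le0.9,\ 0.85<\lambda_0<\Lambda_0,\\
0.63/\lambda,&u\le0.9,\ \lambda_0\ge\Lambda_0,\\
\psi(\lambda),&u>0.9,\ \lambda_0\le3.8,\\
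\psi(0.6\lambda),&u>0.9,\ \lambda_0>3.8 .
\end{cases}
\]
The next lemma, proved in the Appendix, says that the boundary $t=1$ is the worst position. It is the only place where $K\ge K_0$ is used.

\begin{lemma}\label{lem:integral}
If $\Lambda_0$ and then $K_0$ are chosen large enough, then
\[
\frac2\pi\int_0^{\pi/2}F_t(\varphi)\,d\varphi\le\Phi(K)\qquad(0\le t\le1,\ K\ge K_0).
\]
\end{lemma}

\begin{lemma}\label{lem:cost}
For large $N$, every $v\in\Omega$ satisfies $\sum_{r\ni v}D_{rv}\le(1-2\gamma)\log N$.
\end{lemma}

\begin{proof}
Put $t=|v|/N$. There are $O(\sqrt{\log N})$ directions that are irregular or have $\sin\varphi\le\sqrt{\log N}/L$. Each contributes $O(\log\log N)$.

The other directions have $H\gg1/L$. Since $\Omega$ contains the lattice points of a disc of radius $N(1-O(L^{-2}))$, Lem.~\ref{lem:geom}(b) gives, with $i$ the rank of $v$,
\[
\lambda_r=(1+o(1))\lambda,\qquad i/|r|=1-u+o(1),\qquad\rho i\le(1+o(1))(1-u)\lambda+o(1).
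\]
If $u>0.9$ and $\lambda_0\le3.8$, then $(1-u)\lambda\le\lambda_0/\sqrt{19}<0.88$. Unless $u=0.9+o(1)$, Lem.~\ref{lem:ray} therefore yields
\[
D_{rv}\le(1+\kappa+o(1))F_t(\varphi)+o(1)e^{-\lambda/2}.
\]
The terms $e^{-\lambda/2}$ sum to $O(L/K)=O(\log N)$. The directions with $u=0.9+o(1)$ have $D_{rv}\le C/\lambda$, and by \eqref{eq:change} they contribute $o(\log N)$. Finally, $F_t$ is decreasing on each of two intervals, so its sum may be compared with its integral. By Lem.~\ref{lem:integral} the total is at most $(1+\kappa)L\Phi(K)+o(\log N)$. Now apply \eqref{eq:kappa}.
\end{proof}

\subsection{An Approximate Second Solution}
For $v\in\Omega$ put $Z_v=\prod_{r\ni v}q_{rv}$. Let $W_v=Z_v$ if $Z_v\le N^{1-\gamma}$ and every spike is at distance at least $L$ from $v$. Otherwise let $W_v=0$.

\begin{lemma}\label{lem:approx}
Whp every ray satisfies $\big|\rho\sum_{v\in r}W_v-Y_r\big|\le N^{-\kappa\gamma/2}$.
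\end{lemma}

\begin{proof}
Except with probability $N^{-\omega(1)}$, every strip contains at most $L$ spikes. Fix a ray $r$ and let $\mc E=\{|r\cap S|\le L\}$. By \eqref{eq:split}, Markov's inequality and a union bound, it suffices to prove, for every fixed $k$, that
\begin{equation}\label{eq:moment}
\EE\Big[\mathbf 1_{\mc E}\Big(\sum_{v\in r}(W_v-q_{rv})\Big)^{2k}\Big]\prec N^{2k(1-\kappa\gamma)} .
\end{equation}

\emph{Conditioning.} Expand the power and consider a tuple $v_1,\dots,v_{2k}\in r$. Join two indices if their pixels are at distance less than $L$, and call the components \emph{clusters}. Pixels in different clusters share no ray except $r$.

Let $\mc J$ consist of the pixels that are at distance less than $L$ from some $v_i$, or lie on two of the rays through the $v_i$. Then $|\mc J|\prec1$. The event $|S\cap\mc J|>4k$ has probability at most $N^{-4k}$, so it contributes $O(1)$ to \eqref{eq:moment}. Assume that it does not occur.

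Let $\mc F$ be generated by $S\cap(\mc J\cup r)$ and the weights of these spikes. Given $\mc F$, the sums $Y_{r'}$ of the rays $r'\ne r$ through the $v_i$ are independent. Hence different clusters are independent. On $\mc E$ we have $q_{rv_i}\prec1$, and we claim that
\begin{equation}\label{eq:crude}
\EE[W_{v_i}\mid\mc F]\prec1 .
\end{equation}
If a spike is at distance less than $L$ from $v_i$, then $W_{v_i}=0$. Otherwise at most $4k$ rays $r'$ through $v_i$ meet $S\cap\mc J$, and their factors have conditional mean $\prec1$. By monotonicity, the other factors with $r'\ne r$ have conditional mean at most $1$. This proves \eqref{eq:crude}.

\emph{Free indices.} Call $i$ \emph{free} if it forms a cluster by itself, no spike is at distance less than $L$ from $v_i$, and no ray $r'\ne r$ through $v_i$ meets $S\cap\mc J$. For free $i$, the conditional law of these $Y_{r'}$ is within $\prec1/N$, in total variation, of the product of their unconditional laws. Let $Z^*$ be the product of their factors under the latter law. By \eqref{eq:split} and Lem.~\ref{lem:cost},
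\[
\EE Z^*=1,\qquad\EE(Z^*)^{1+\kappa}\le N^{\kappa(1-2\gamma)}.
\]
Discarding the values of $q_{rv_i}Z^*$ above $N^{1-\gamma}$ thus changes its mean by $\prec N^{-\kappa\gamma}$. The change of law then costs $\prec N^{-\gamma}$. Hence
\begin{equation}\label{eq:free}
\big|\EE[W_{v_i}-q_{rv_i}\mid\mc F]\big|\prec N^{-\kappa\gamma}\qquad(i\text{ free}).
\end{equation}
Suppose that there are $2k-a$ clusters, of which $b\ge2k-2a$ are singletons and $f$ are free. In each cluster that is not free, use \eqref{eq:crude} for one factor and the bound $N^{1-\gamma}$ for the others. With \eqref{eq:free}, the conditional expectation of the product has modulus $\prec N^{(1-\gamma)a-\kappa\gamma f}$.

\emph{Counting.} Fix $S$ with at most $L$ spikes on each strip. Say that $v\in r$ is \emph{attached} to a spike if they are at distance less than $L$ or share a ray other than $r$. Each pixel is attached to $\prec1$ spikes, and each spike to $\prec1$ pixels of $r$. Only $\prec1$ pixels of $r$ are at distance less than $L$ from a spike.

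A singleton that is not free is either one of these last pixels, or is attached to the same spike as another member of the tuple. So these $b-f$ singletons remove at least $(b-f)/2$ of the $2k-a$ unrestricted choices. The number of tuples with given $a,b,f$ is thus $\prec N^{2k-a-(b-f)/2}$. Their total contribution is
\[
\prec N^{2k-\gamma a-(b-f)/2-\kappa\gamma f}\le N^{2k-\kappa\gamma(2a+b)}\le N^{2k(1-\kappa\gamma)} .
\]
This proves \eqref{eq:moment}.
\end{proof}

\subsection{Proof of Theorem \ref{thm:main}(ii)}
Condition on $S$ and on the columns of $A$ indexed by $S$. We may assume the conclusion of Lem.~\ref{lem:approx}, that $Y_r\prec1$ for all $r$, and that $s_\Omega:=|S\cap\Omega|\asymp KN$. We may also assume that the $Y_r$ of the first direction sum to $s_\Omega+O(N^{2/3})$.

Put $x^0=\rho W$. Its entries are $\prec N^{-\gamma}$. It vanishes on $S$ and on every ray with $Y_r=0$. Restrict $A$ to the columns in $\supp x^0$ and the rays with $Y_r>0$. The weights in these columns have not been used so far.

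\emph{A right inverse.} Put $J=\lceil9/\gamma\rceil$. Each remaining ray has $Y_r\ge0.9$ and $\sum_{v\in r}(x_v^0)^2\prec N^{-\gamma}$. By Hoeffding's inequality for a random colouring, there is a partition of the pixels into $G_1,\dots,G_J$ with
\[
M_r^l:=\sum_{v\in r\cap G_l}x_v^0\ge\frac1{2J}\qquad\text{for all }r,l.
\]
Define linear maps $E_l$ by
\[
(E_le)_v=\mathbf 1\{v\in G_l\}\,x_v^0\sum_{r\ni v}\frac{a_{rv}-1}{\sigma^2M_r^l}\,e_r .
\]
The matrices $AE_l$ are independent and have mean $I$. For fixed $e$, Hoeffding's inequality gives
\begin{equation}\label{eq:golf}
\|(I-AE_l)e\|_\infty\le N^{-\gamma/3}\|e\|_\infty
\end{equation}
except with probability $N^{-\omega(1)}$. Put
\[
E=\sum_{l=1}^JE_l(I-AE_{l-1})\cdots(I-AE_1),
\]
so that $I-AE=(I-AE_J)\cdots(I-AE_1)$. Apply \eqref{eq:golf} successively, starting from each coordinate vector. Whp all entries of $I-AE$ are at most $N^{-3}$ in modulus, and so $\|I-AE\|_{\infty\to\infty}\le1/2$.

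Deterministically, $|(E_le)_v|\prec x_v^0\|e\|_\infty$ and $\|AE_l\|_{\infty\to\infty}\prec1$. Therefore $R=E(AE)^{-1}$ satisfies
\begin{equation}\label{eq:inverse}
AR=I,\qquad|(Re)_v|\prec x_v^0\|e\|_\infty\quad\text{for all }e.
\end{equation}

\emph{The solution.} Put $c_0=\kappa\gamma/2$ and
\[
x^1=x^0+R(Y-Ax^0),\qquad x^2=E_1Y+R(Y-AE_1Y).
\]
Both vectors solve $Ax=Y$. By Lem.~\ref{lem:approx} and Hoeffding's inequality, whp $\|Y-Ax^0\|_\infty\le2N^{-c_0}$. By \eqref{eq:inverse}, and summing over the rays of the first direction, we get
\[
|x_v^1-x_v^0|\prec N^{-c_0}x_v^0,\qquad\Big|\sum_vx_v^1-s_\Omega\Big|\prec N^{1-c_0}.
\]
The entries of $E_1Y$ are independent and centred. Together with \eqref{eq:golf} and \eqref{eq:inverse}, this gives whp $|x_v^2|\prec x_v^0$ and $\sum_vx_v^2=o(N)$.

Put $\tau=N^{-c_0/2}$ and $x=(1-\tau)x^1+\tau x^2$. Then
\[
0\le x\le2x^0\le1,\qquad Ax=Y,\qquad\sum_vx_v\le(1-\tau/2)s_\Omega .
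\]
The vector $h=x-\mathbf 1_{S\cap\Omega}$, extended by zero, has the required properties.\qed

\section{Phase Transitions for the Case Studies}\label{sec:cases}

Let $f$ be one of the objectives in \eqref{eq:f}, and let $\bar x$ be any image with support $S$ and $f(\bar x)<\infty$.

\begin{corollary}[Cases $f_2,f_3,f_5,f_6$]\label{cor:cases}
Assume the hypotheses of Thm.~\ref{thm:main}. If $\alpha>1$, then whp $\bar x$ is the unique solution of \eqref{eq:prog}. If $\alpha<1$ and $K\ge K_0$, then whp $\bar x$ is not a solution.
\end{corollary}

\begin{proof}
In the first case $\bar x$ is the only feasible point with finite objective. In the second case take $h$ from Thm.~\ref{thm:main}(ii). For small $\tau>0$, the image $\bar x+\tau h$ is feasible and has smaller $\ell_1$-norm.

Let $s'$ be the number of spikes that have a spike among their four neighbours. Then $\EE s'\le4n\rho^2\prec1$. Lowering any other spike by a small amount $a$ lowers the total variation by $4a$. Changing any pixel by $a$ raises it by at most $4|a|$. Hence whp
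\[
\|\nabla(\bar x+\tau h)\|_1-\|\nabla\bar x\|_1\le\tau\Big(4\sum_vh_v+8s'\Big)<0.\qedhere
\]
\end{proof}

\begin{corollary}[Comparison with Gaussian matrices]\label{cor:gauss}
Let $K\to\infty$ with $K\le N^{o(1)}$, and let $m\sim c\,s\log(n/s)$ with $12/\pi^2<c<2$. Then \eqref{eq:prog} recovers $\bar x$ whp for the perturbed tomographic matrix. It fails whp for a Gaussian matrix with the same number of rows.
\end{corollary}

\begin{proof}
By \eqref{eq:limit} we have $\alpha=c\pi^2/12>1$, which gives the first claim.

For the second, let $g$ be a standard normal vector. Let $h=-1$ on the spikes without a neighbouring spike. Spread the same total positive mass evenly over the $\lceil s\log n\rceil$ largest coordinates of $g$ outside $S$. As in the preceding proof, $h\in\mc D_f(\bar x)$. Whp $\|h\|_2^2\sim s$ and $\langle g,h\rangle\sim s\sqrt{2\log(n/s)}$. Hence
\[
\delta(\mc D_f(\bar x))\ge(2-o(1))\,s\log(n/s).
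\]
By \cite[Thm.~II]{ALMT}, Gaussian recovery succeeds with probability at most $p$ if $m\le\delta(\mc D_f(\bar x))-\sqrt{8n\log(4/p)}$. Since $\sqrt n=o(s\log(n/s))$, the claim follows.
\end{proof}

\begin{remark}
The difference persists for small powers $K=N^\vartheta$. Given $c\in(12/\pi^2,2)$ and $p<1$, tomographic recovery from $m\sim c\,s\log(n/s)$ rays has probability at least $p$ for all sufficiently small $\vartheta>0$ and large $N$. Otherwise a diagonal sequence with $\vartheta\to0$ would contradict Thm.~\ref{thm:main}(i). The Gaussian lower bound is unchanged.
\end{remark}

\section{Conclusions}

For perturbed binary projections of a disc and random supports with $K_0\le K\le N^{o(1)}$, uniqueness under nonnegativity or box constraints sets in at $\log N/\Phi(K)$ projections. The constraint $x\ge0$ already achieves this threshold, and neither the $\ell_1$-norm nor the total variation improves it. For large $K$ it lies well below the statistical dimension. The agreement seen in \cite{KP}, on $64\times64$ images of a different class, is therefore not a general asymptotic law.

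The results concern exact data and make no claim about stability under noise. We have not treated unperturbed matrices or sparsity proportional to $n$. For $K<K_0$ only the sufficiency is proved.

\section*{Appendix}

\begin{proof}[Proof of Lemma \ref{lem:integral}]
Put $I=2K\int_0^{\pi/2}F_t\,d\varphi$. We must show that $I\le\pi K\Phi(K)$. By \eqref{eq:limit}, the right side exceeds $1.64$ for large $K$. Write $I=I_{\rm in}+I_{\rm out}$ according to whether $u\le0.9$ or $u>0.9$. With $w=2Kt\sin\varphi\le\lambda$, the outer range is
\[
w>\frac{0.9}{\sqrt{0.19}}\,\lambda_0,\qquad\text{where}\quad2.064<\frac{0.9}{\sqrt{0.19}}<2.065 .
\]

\emph{Case $\lambda_0\ge\Lambda_0$.} By \eqref{eq:change}, the integral of $d\varphi/H$ over $\{u\le0.9\}$ is largest at $t=0.9$. There it is the complete elliptic integral of the first kind with modulus $0.9$, which is below $2.29$. So $I_{\rm in}\le0.63\cdot2.29<1.45$. Since
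\[
\lambda\ge\max(\lambda_0,2K\sin\varphi)\ge\lambda_0/2+2K\varphi/\pi,
\]
we have $I_{\rm out}\le(\pi/0.6)\int_{0.3\Lambda_0}^\infty\psi$. This is below $0.1$ for large $\Lambda_0$. Fix such a $\Lambda_0$. In the remaining cases $t\to1$ uniformly as $K\to\infty$, and $o(1)$ refers to this limit.

\emph{Case $0.85<\lambda_0<\Lambda_0$.} By \eqref{eq:change},
\[
I_{\rm in}\le0.981\cdot\tfrac12\log19+o(1)<1.445+o(1).
\]
If $\lambda_0\le3.8$, then
\[
I_{\rm out}\le\int_{1.75}^\infty\psi+o(1)=\sum_{k\ge1}\frac{e^{-1.75k}}{k^2}+o(1)<0.183+o(1).
\]
Otherwise $I_{\rm out}\le\int_{7.8}^\infty\psi(0.6w)\,dw+o(1)<0.02+o(1)$. In both cases $I<1.63$ for large $K$.

\emph{Case $\lambda_0\le0.85$.} Here $F_t=\psi(\lambda)+\frac38\mathbf 1\{u\le0.9\}$. For large $K$ this gives
\[
I-2K\int_0^{\pi/2}\psi(\lambda)\,d\varphi\le\tfrac38(2.065+o(1))\lambda_0\le0.78\lambda_0 .
\]
On the other hand, $\lambda\ge\max(\lambda_0,2K\sin\varphi)$ yields
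\begin{align*}
\pi K\Phi(K)-2K\int_0^{\pi/2}\psi(\lambda)\,d\varphi
&\ge\int_0^{\lambda_0}\big(\psi(w)-\psi(\lambda_0)\big)\,dw
=\int_0^{\lambda_0}\frac{w\,dw}{e^w-1}\\
&\ge\lambda_0(1-\lambda_0/4)\ge0.787\lambda_0 .
\end{align*}
The last two displays give $I\le\pi K\Phi(K)$.
\end{proof}

\end{document}
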